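# The Computational Threshold for Reconstructing a Hidden Permutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $m$ users reports a Mallows perturbation of one hidden permutation of $n$ elements, and each user has a separate, unknown noise parameter. We ask when the permutation can be reconstructed efficiently. For $m$ polynomial in $n$, we attach an explicit number $\Gamma$ to every list of parameters. Fix any $\delta>0$. If $\Gamma\ge n^{\delta}$, a polynomial-time algorithm that is not given the parameters orders all but a vanishing fraction of the pairs correctly. If $\Gamma\le n^{-\delta}$, then, assuming a partite planted biclique conjecture, no polynomial-time algorithm beats a random guess by a constant fraction of the pairs. We also locate the threshold for algorithms of unbounded running time, and the two thresholds differ. For some lists, exhaustive search recovers the permutation exactly while, under the conjecture, polynomial time does essentially no better than guessing.

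**Keywords and phrases** Mallows model, Rank aggregation, Reconstruction, Average-case reductions

## 1 Introduction

In the Mallows model [19], a ranking of $n$ elements is drawn with probability proportional to $e^{-\beta\kappa}$, where $\kappa$ is its Kendall distance from a hidden permutation $\sigma$. A large $\beta$ describes a reliable source, and $\beta=0$ describes one that answers at random. The basic algorithmic task is to recover $\sigma$ from independent samples.

Real sources are not equally reliable. Chierichetti, Dasgupta, Kumar, and Lattanzi [12] therefore gave each of $m$ users a separate parameter $\beta_u$ and a single sample. They showed that if the parameters are known to within constant factors and $\sum_u\min(\beta_u^2,1)\ge C\log n$, then a weighted vote recovers $\sigma$. They also estimated the parameters from the samples, provided that even the smallest one is roughly $n^{-1/2}$ or more. This leaves the general question open: for which populations can one reconstruct without being told whom to trust?

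In this paper we answer the question for every population of polynomial size, up to $n^{o(1)}$ factors and subject to a planted clique assumption. Put $\theta_u=\min(n\beta_u,1)$, index the users so that $\theta_1\ge\dots\ge\theta_m$, and let $\theta_{m+1}=0$. Define

$$S_j=\frac1m\Big(\sum_{u=1}^m\theta_u\Big)^2+\sum_{u\le j}\theta_u^2,\qquad\qquad \Gamma=\min_{1\le j\le m}S_j\,\big(1+n\theta_{j+1}^2\big).\tag{1}$$

If $\Gamma\ge n^\delta$ for a fixed $\delta>0$, we reconstruct $\sigma$ to Kendall distance $o(n^2)$ in polynomial time, without knowing the parameters (Theorem 8). If $\Gamma\le n^{-\delta}$, no polynomial-time algorithm reaches distance $(\frac14-c)n^2$ for any constant $c>0$, even when it is given the sorted list of parameters (Theorem 16). A random guess has distance about $n^2/4$. The lower bound assumes Conjecture 1, which follows from the partite hypergraph planted clique conjecture of Brennan and Bresler [6].

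Informally, the plain average and the $j$ best users together give an estimate with signal-to-noise ratio $S_j$. Comparison with this estimate exposes the next user as reliable if $n\theta_{j+1}^2S_j$ is large. So $\Gamma$ is large when this recruitment does not stall before the estimate is accurate. Our lower bound says that when it stalls, every efficient method fails.

Algorithms of unbounded running time obey a different threshold. Let $\Lambda(t)=S_j$, where $j$ is the number of users with $n\theta_u^2\ge t$. We show unconditionally that distance $o(n^2)$ is attainable if $\Lambda(n^\delta)\ge n^\delta$, and that distance $(\frac14-c)n^2$ is not if $\Lambda(n^{-\delta})\le n^{-\delta}$ (Theorems 9 and 14).

For example, let $n^3$ users out of $n^6$ have parameter $n^{-4/3}$, and let the others answer at random. The condition of [12] holds with a polynomial margin, and exhaustive search recovers $\sigma$ *exactly* without the parameters (Theorem 10). Yet $\Gamma=\Theta(n^{-1/3})$, so under the conjecture polynomial time does essentially no better than guessing. Now add one user with parameter $n^{-1.1}$. This hardly changes $\sum_u\beta_u^2$, but it raises $\Gamma$ to $\Theta(n^{2/15})$, and exact reconstruction takes polynomial time.

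The reduction has two main steps. First, by interleaving the two insertion processes used in [12], we find a family of hidden permutations on which the Mallows model is a product distribution with one hidden sign per element. This lets us turn a rank-one Gaussian matrix into Mallows samples without knowing $\sigma$ or the parameters. Second, we must produce that matrix. Since the parameters are nonnegative, it can be easy to tell from noise even when reconstruction is hard. We let the reduction create the detectable part itself, through a constant number of rounds of hints, and take only the remainder from the biclique.

Reconstruction with a common parameter was studied by Braverman and Mossel [5] and by Caragiannis et al. [9]. Mixtures with few components were studied in [1, 17, 20], and two components with a common center in [13]. The Gaussian counterpart of our problem was introduced in [11], and Compton and Schramm [14] recently studied computational thresholds for regression with unequal noise.

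Our reduction belongs to the line of work begun by Berthet and Rigollet [2]. Turning bits into Gaussians and cloning them are from [18, 7]. Rotating a planted bit by a design matrix is from [6]. Bresler and Jiang [8] used random Kronecker designs for recovery lower bounds and identified a nonzero mean as the obstacle to tightness; low-degree lower bounds for such recovery problems are in [21]. Our rounds of hints resemble the round-by-round conditioning used to analyze first-order methods [10]. Sampling permutations by random walks on inversion tables appears in [3], and alternating between estimates of the truth and of the users is common in crowdsourcing [16].

## 2 Preliminaries

For a permutation $\pi$ of $[n]$, let $\pi(i)$ be the position of element $i$. Let $\kappa(\pi,\sigma)$ be the number of pairs on which $\pi$ and $\sigma$ disagree. For $\beta\ge0$, the distribution $\mathcal M(\sigma,\beta)$ gives $\pi$ probability proportional to $e^{-\beta\kappa(\pi,\sigma)}$. The input consists of independent samples $\pi_u\sim\mathcal M(\sigma,\beta_u)$, $u\in[m]$. The sorted indexing in (1) is used only in the analysis.

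**Throughout, $\delta\in(0,1]$ and $C_0$ are fixed, $m\le n^{C_0}$, and $n\to\infty$.** Implied constants may depend on $\delta$ and $C_0$. We write $f\asymp g$ for $f=\Theta(g)$, and $\tilde O$ hides powers of $\log n$. Norms are Euclidean for vectors and spectral for matrices. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We take union bounds over polynomially many such events without comment. Real numbers are kept to polynomially many bits, which affects all distributions negligibly.

In the lower bounds, $\sigma$ and the assignment of parameters to users are uniformly random, and the algorithm is given the sorted list. For a fixed $c>0$, it *beats guessing* if its output satisfies $\kappa(\hat\sigma,\sigma)\le(\frac14-c)n^2$. In hardness statements, polynomial time allows polynomial advice, so that a reduction can be given the list.

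In the *partite planted biclique* problem, the rows of a binary matrix are divided into $k_1$ known parts of size $L_1$, and the columns into $k_2$ known parts of size $L_2$. In the null case, the entries are independent fair bits. In the planted case, one uniform row or column is also chosen from each part, and all entries where a chosen row meets a chosen column are set to 1.

▶ **Conjecture 1.** *Fix $\epsilon>0$. If $k_1,L_1,k_2,L_2$ are polynomially related and $k_a\le L_a^{1-\epsilon}$ for $a=1,2$, then every polynomial-time algorithm distinguishes the two cases with advantage $o(1)$.*

This is the bipartite conjecture of [6] with both sides partitioned. The partite hypergraph conjecture [6, Conjecture 2.3], which we read with the same conventions, concerns a random $r$-uniform hypergraph of density $\frac12$ on $k$ parts of size $L$. It asserts that for each fixed $r\ge3$ and $k=o(L)$, a planted clique with one uniform vertex per part cannot be detected in polynomial time.

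▶ **Lemma 2.** *The partite hypergraph conjecture implies Conjecture 1.*

**Proof.** Let $L=\lfloor\min(L_1,L_2)^{\epsilon/4}\rfloor$, $k=\lceil L^{1-\epsilon/2}\rceil$, and $t_a=\lfloor\log L_a/\log L\rfloor$. The $t_a$ are bounded, so we may pass to a subsequence on which they are constant. Take a $(t_1+t_2)$-uniform instance with $2k$ parts of size $L$.

Each set of $t_1$ of the first $k$ parts defines a row part, whose rows are the ways to choose one vertex from each. Column parts are defined likewise from sets of $t_2$ of the other $k$ parts. An entry records whether the corresponding hyperedge is present. This gives $\binom{k}{t_a}\ge k_a$ parts of size $L^{t_a}\le L_a$. Discard the surplus parts, pad the others with random rows and columns, and shuffle each part independently. ◀

Besides the Chernoff, Hoeffding, Azuma, and bounded differences inequalities, we use the following form of the matrix Chernoff bound.

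▶ **Theorem 3** ([22]). *Let a matrix with $\mathrm{poly}(n)$ rows have $L$ independent columns $x$, each satisfying $\|x\|^2\le B$ and $\|E[xx^T]\|\le s$. Then w.o.p. its squared norm is $O(Ls+B\log^2n)$.*

## 3 Rank Vectors

In this section we describe the mean and the tails of the centered rank vector $Y(\pi)\in[-1,1]^n$, given by

$$Y(\pi)_i=\frac{2\pi(i)-n-1}{n}=\frac1n\sum_j\operatorname{sgn}(\pi(i)-\pi(j)).$$

Write $Y_u=Y(\pi_u)$, $\mu_u=E[Y_u]$, and $N_u=Y_u-\mu_u$. Without loss of generality, $\sigma$ is the identity here.

▶ **Lemma 4.** *For all $i<n$ and all users $u,u'$,*

$$\mu_u(i+1)-\mu_u(i)\asymp\theta_u/n\qquad\text{and}\qquad\langle\mu_u,\mu_{u'}\rangle\asymp n\theta_u\theta_{u'}.$$

*If $\theta_u=o(1)$, then $\|\mu_u-\frac{\theta_u}{6}Y(\sigma)\|=o(\sqrt n\,\theta_u)$.*

**Proof.** The case $\beta_u=0$ is trivial, so let $\beta=\beta_u>0$. By [12, Lemma 3], two elements at distance $k$ are swapped with probability $\frac{k}{e^{\beta k}-1}-\frac{k+1}{e^{\beta(k+1)}-1}$. With $\phi(x)=\frac x2\coth\frac x2$, this gives

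$$f(k):=E[\operatorname{sgn}(\pi_u(i+k)-\pi_u(i))]=2\int_k^{k+1}\phi'(\beta x)\,dx.$$

Here $\phi'(x)\asymp\min(x,1)$, and $\phi'(x)=x/6+O(x^3)$ near zero. Since

$$\mu_u(i+1)-\mu_u(i)=\frac{f(i)+f(n-i)}n,$$

the increments are $\asymp\theta_u/n$. They are uniformly $(1+o(1))\theta_u/(3n)$ when $\theta_u=o(1)$.

Both $\mu_u$ and $Y(\sigma)$ sum to zero, and $Y(\sigma)$ has increments $2/n$, which gives the last claim. The inner product estimate follows from the identity $\langle x,x'\rangle=\frac1n\sum_{i<j}(x_j-x_i)(x'_j-x'_i)$ for vectors that sum to zero. ◀

▶ **Lemma 5.** *For every unit vector $y$, we have $\Pr[|\langle N_u,y\rangle|>\log^3n]\le e^{-\Omega(\log^2n)}$. If $\beta_u\le1/n$, then also $\Pr[|\langle N_u,y\rangle|\ge t]\le2e^{-\Omega(t^2)}$ for all $t>0$.*

**Proof.** Write $\pi=\pi_u$ and $\beta=\beta_u$. Let $r_i$ be the rank of $\pi(i)$ among $\pi(i),\dots,\pi(n)$. The $r_i$ are independent, with $\Pr[r_i=a]\propto e^{-\beta a}$ [15]. We expose them in order.

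Fix $r_1,\dots,r_{i-1}$, and let $p_1<p_2<\cdots$ be the positions still free. The relative order $\pi'$ of the last $N=n-i$ elements is a Mallows permutation with parameter $\beta$, independent of $r_1,\dots,r_i$. Let $G(a)$ be the conditional expectation of $\langle Y_u,y\rangle$ given also $r_i=a$. Raising $r_i$ from $a$ to $a+1$ exchanges element $i$ with the element of rank $a$ in $\pi'$. Hence

$$G(a+1)-G(a)=\frac{2(p_{a+1}-p_a)}n\Big(y_i-\sum_{l=1}^N\Pr[\pi'(l)=a]\,y_{i+l}\Big).\tag{2}$$

Exchanging adjacent positions changes a probability by a factor of at most $e^\beta$, so $\Pr[\pi'(l)=a']\ge e^{-\beta|a-a'|}\Pr[\pi'(l)=a]$. Summing over $a'$ gives $\Pr[\pi'(l)=a]=O(\beta+1/N)$.

Let $w=\min(n,\lceil\beta^{-1}\log^2n\rceil)$. Since $\Pr[|\pi'(l)-l|>w]\le2e^{-\beta w}$ [4], the terms of (2) with $a<w$ and $l>2w$ total $e^{-\Omega(\log^2n)}$. Put $y_i^*=\max_{r}\frac1r\sum_{l=1}^r|y_{i+l}|$, with $y$ extended by zeros. The gaps $p_{a+1}-p_a$ sum to at most $n$, so the range of $G$ on $\{a\le w\}$ is

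$$O\big(|y_i|+(1+\beta w)\,y_i^*\big)+e^{-\Omega(\log^2n)}.$$

The Hardy–Littlewood maximal inequality gives $\|y^*\|=O(1)$.

If $\beta\le1/n$, then $w=n$ and the squared ranges sum to $O(1)$, so Azuma's inequality gives the second claim. In general, either $w=1$ and the ranges vanish, or $\beta w\le2\log^2n$ and their squares sum to $O(\log^4n)$. Apply Azuma's inequality to the centered increments $G(\min(r_i,w))$. Since $\Pr[r_i>w]\le e^{-\log^2n}$, their sum is within $o(1)$ of $\langle N_u,y\rangle$ except with probability $ne^{-\log^2n}$. This gives the first claim. ◀

## 4 Reconstruction when Parameters are Not Given

In this section we present the algorithms. Let $\mathcal T$ be the set of powers of two in $[\log^4n,\sqrt n]$, and let $D=\lceil2/\delta\rceil+1$. Assign each user independently and uniformly to one of the groups $U_0,\dots,U_{D+1}$. For a set $A$ of users, let $z_A=\sum_{u\in A}Y_u$. The algorithm builds unit vectors, called *references*, and sets of users, called *candidates*.

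1. The set $U_0$ is a candidate. The initial references are the normalizations of $z_{U_0}$ and of $Y_1,\dots,Y_m$. The reference obtained from $Y_u$, and all its descendants, ignore user $u$.
2. For $r=1,\dots,D$, each reference $y$ from the previous round, and each $t\in\mathcal T$, form $A=\{u\in U_r:\langle Y_u,y\rangle\ge t\}$. If $A$ is nonempty, it is a candidate and $z_A/\|z_A\|$ is a reference of round $r$.
3. Choose the candidate that maximizes $\|z_A\|^2/|A|$, and sort the elements by $z_A$.

There are $\tilde O(m)$ references, so this takes polynomial time. Given the groups, each reference is independent of the samples to which it is applied.

For the analysis, let $T_A=\sum_{u\in A}\theta_u$ and $H_A=T_A^2/|A|$. By Lemma 4, $\|\sum_{u\in A}\mu_u\|\asymp\sqrt n\,T_A$. We say that a reference $y$ has *quality* $\rho$ if $\langle\mu_u,y\rangle\asymp\rho\sqrt n\,\theta_u$ for all $u$.

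▶ **Lemma 6.** *The following hold w.o.p.*

*(a) Every candidate satisfies $\|\sum_{u\in A}N_u\|\le o(\sqrt n\,T_A)+2\sqrt{n|A|}\log n$.*

*(b) The reference made from $A$ in step 2 has a quality $\rho$ with $\rho^2=\Omega(\min(1,H_A)/\log^2n)$.*

*(c) Suppose a reference used in step 2 has quality $\rho$. If $s\ge\log^2n$ and $\rho\sqrt n\,\theta_s\ge\log^5n$, then it yields a candidate with $H_A=\Omega(s\theta_s^2)$.*

**Proof.** (a) Fix $y$ and $t$. We may disregard users whose probability of being selected is below $e^{-\log^{3/2}n}$. By Lemma 5, every other user has $\langle\mu_u,y\rangle\ge t/2$, and therefore

$$\sqrt n\,\theta_u=\Omega(\log^4n).\tag{3}$$

For such a user, the first bound of Lemma 5 survives conditioning on selection. It holds in every direction, so $\|E[N_u\mid u\in A]\|\le\log^3n+1=o(\sqrt n\,\theta_u)$.

Given $A$, the vectors $Y_u$, $u\in A$, are independent and have norm at most $\sqrt n$. The distance of their sum from its mean has expectation at most $\sqrt{n|A|}$. By bounded differences, it is w.o.p. at most $2\sqrt{n|A|}\log n$. The same argument applies to $A=U_0$, where there is no bias.

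(b) By Lemma 5, w.o.p. $|\langle N_u,\mu_{u'}\rangle|\le\|\mu_{u'}\|\log^3n$ for all $u,u'$. For $u\in A$, this is $o(n\theta_u\theta_{u'})$ by (3). Thus $\langle z_A,\mu_{u'}\rangle\asymp nT_A\theta_{u'}$, so the quality is $\sqrt n\,T_A/\|z_A\|$. Now bound $\|z_A\|$ using (a).

(c) By Lemma 5, a threshold $t$ selects every user of the group with $\langle\mu_u,y\rangle\ge2t$, and none with $\langle\mu_u,y\rangle<t/2$. So some $t\in\mathcal T$ with $t\asymp\rho\sqrt n\,\theta_s$ selects all users $u\le s$ of the group, and only users with $\theta_u=\Omega(\theta_s)$. Each group contains $\Omega(s)$ of the first $s$ users w.o.p. ◀

Next we check that step 3 recognizes a good candidate.

▶ **Lemma 7.** *Suppose Lemma 6(a) holds and some candidate has $H_A\ge n^{\Omega(1)}$. Then the output satisfies $\kappa(\hat\sigma,\sigma)=o(n^2)$, and the reference of the chosen candidate has quality $\Theta(1)$.*

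**Proof.** Every candidate has $\|z_A\|/\sqrt{n|A|}=\Theta(\sqrt{H_A})\pm O(\log n)$. Hence the chosen one also has $H_A\ge n^{\Omega(1)}$, and so $\|\sum_{u\in A}N_u\|=o(\sqrt n\,T_A)$. The claim about quality follows by Cauchy–Schwarz.

Moreover, all but $o(n)$ coordinates of $z_A$ are within $o(T_A)$ of those of $\sum_{u\in A}\mu_u$. The latter vector increases along $\sigma$ in steps of $\Omega(T_A/n)$. Two such coordinates can therefore be misordered only if their distance in $\sigma$ is $o(n)$. ◀

▶ **Theorem 8** (Efficient reconstruction). *If $\Gamma\ge n^\delta$, then w.o.p. the algorithm outputs $\hat\sigma$ with $\kappa(\hat\sigma,\sigma)=o(n^2)$.*

**Proof.** Say that a reference has *level* $x$ if it has a quality $\rho$ with $\rho^2=\Omega(x/\log^2n)$. We first find an initial reference of level $\min(1,S_1)$. Since $\theta_2^2\le S_1$, we have $S_1(1+nS_1)\ge n^\delta$. Thus $S_1=S_0+\theta_1^2\ge n^{-1/2}$.

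If $\theta_1^2\ge S_0$, Lemmas 4 and 5 show that $Y_1/\|Y_1\|$ has quality $\theta_1$, as required.

Otherwise $\sum_u\theta_u\ge\sqrt m\,\theta_1$. Also $2m\ge S_m\ge n^\delta$. So a Chernoff bound gives $T_{U_0}=\Omega(\sum_u\theta_u)$, and hence $H_{U_0}=\Omega(S_0)$. Lemma 5 and Hoeffding's inequality, applied to truncated terms, give

$$\Big|\sum_{u\in U_0}\langle N_u,\mu_{u'}\rangle\Big|=\tilde O(\sqrt{mn}\,\theta_{u'})=o(nT_{U_0}\theta_{u'}).$$

As in Lemma 6(b), the normalization of $z_{U_0}$ has the required level.

If $S_1>n^{\delta/4}$, we are in the second case, and Lemma 7 applies with $A=U_0$. So assume $S_1\le n^{\delta/4}$, and consider a reference of level $x\in[\min(1,S_1),1]$. Note that $S_1\le n^{\delta/4}x$ and $\theta_1^2\le x$.

Let $j$ be the last index with $n\theta_j^2x\ge n^{\delta/2}$, or $j=1$ if there is none. Then $1+n\theta_{j+1}^2\le2n^{\delta/2}/x$, so the bound on $\Gamma$ gives $S_j\ge n^{\delta/2}x/2$. It follows that $j\ge2$ and $\sum_{u\le j}\theta_u^2\ge n^{\delta/2}x/3$.

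Since $\sum_{u\le m}1/u=O(\log n)$, some $s\le j$ has $s\theta_s^2\ge n^{\delta/3}x$, and in particular $s\ge n^{\delta/3}$. By Lemma 6, the next round contains a candidate with $H_A=\Omega(n^{\delta/3}x)$, whose reference has level $\min(1,n^{\delta/3}x)$.

Level 1 is reached within $D-1$ rounds. The round after that gives $H_A=\Omega(n^{\delta/3})$, and Lemma 7 applies. ◀

With unbounded time we can start from better references. For a permutation $\tau$, let $y_\tau=Y(\tau)/\|Y(\tau)\|$. The *exhaustive algorithm* is the algorithm above, run with $\delta/2$ in place of $\delta$ and with one more initial reference for each $t\in\mathcal T$. This reference is a vector $y_\tau$ that maximizes $|\{u\in U_0:\langle Y_u,y_\tau\rangle\ge t\}|$.

▶ **Theorem 9** (Exhaustive reconstruction). *If $\Lambda(n^\delta)\ge n^\delta$, then w.o.p. the exhaustive algorithm outputs $\hat\sigma$ with $\kappa(\hat\sigma,\sigma)=o(n^2)$.*

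**Proof.** For each $j$, either $n\theta_{j+1}^2\ge n^\delta$ or $S_j\ge\Lambda(n^\delta)$. Hence $\Gamma\ge\max(S_0,\theta_1^2n^\delta)$. If this maximum is at least $n^{\delta/2}$, the proof of Theorem 8 applies. So assume $S_0<n^{\delta/2}$ and $\theta_1=o(1)$.

Among the indices with $n\theta_s^2\ge n^\delta$, choose $s$ to maximize $s\theta_s^2$. The harmonic sum bound gives $s\theta_s^2\ge n^{\delta/2}$. By maximality, for any $K\ge1$, at most $s/K^2$ users have $\theta_u\ge K\theta_s$.

W.o.p., $U_0$ contains at least $c_0s$ of the first $s$ users, for a constant $c_0>0$. All of them satisfy $\langle Y_u,y_\sigma\rangle\ge t$ for a suitable $t\in\mathcal T$ with $t\asymp\sqrt n\,\theta_s$. So the maximizer $y_\tau$ for this $t$ also selects at least $c_0s$ users.

By Lemma 5, the probability that for some permutation $\tau'$ at least $c_0s/3$ users have $\langle N_u,y_{\tau'}\rangle\ge t/2$ is at most

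$$n!\,\big(2me^{-\Omega(t^2)}\big)^{c_0s/3}\le\exp\big(n\log n-\Omega(n^{1+\delta/2})\big).$$

Take $K^2=3/c_0$. Then w.o.p. some user with $\theta_u<K\theta_s$ has $\langle\mu_u,y_\tau\rangle\ge t/2$. The last part of Lemma 4 now gives $\langle Y(\sigma),y_\tau\rangle=\Omega(\sqrt n)$, and hence that $y_\tau$ has quality $\Theta(1)$. Lemmas 6(c) and 7 finish the proof. ◀

The unused group $U_{D+1}$ allows exact reconstruction.

▶ **Theorem 10** (Exact reconstruction). *Suppose that $n^{(\delta-3)/2}\le b\le1/n$ and that at least $Cb^{-2}\log n$ users have $\beta_u\ge b$, where $C=C(\delta,C_0)$ is large enough. Then $\sigma$ can be recovered exactly with probability $1-o(1)$, without knowledge of $b$ or the parameters. If also $\Gamma\ge n^\delta$, this takes polynomial time.*

**Proof.** The hypothesis implies $\Lambda(n^\delta)\ge n^\delta$. So the exhaustive algorithm, or the efficient one when $\Gamma\ge n^\delta$, chooses a reference $y$ of quality $\Theta(1)$. For each pair $i,j$ and each $t\in\mathcal T$, let

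$$A=\Big\{u\in U_{D+1}:\sum_{l\ne i,j}y_lY_u(l)\ge t\Big\},\qquad M_t=\frac1{\sqrt{|A|}}\sum_{u\in A}\operatorname{sgn}(\pi_u(j)-\pi_u(i)),$$

with $M_t=0$ if $A$ is empty. Order $i$ and $j$ by the sign of the $M_t$ of largest absolute value.

Suppose $\sigma(i)<\sigma(j)$, and fix any one reference. Condition on each sample used in this rule up to an exchange of the positions of $i$ and $j$. This determines $A$. The signs remain independent, and have means at least $\tanh(\beta_u/2)$, because exchanging an inverted pair lowers the Kendall distance by at least one. Hoeffding's inequality gives a constant $C_1$ such that, with probability $1-o(1)$,

$$M_t\ge\frac1{\sqrt{|A|}}\sum_{u\in A}\tanh(\beta_u/2)-C_1\sqrt{\log n}$$

simultaneously for all pairs, thresholds, and references, including the chosen one. In particular, no $M_t$ is below $-C_1\sqrt{\log n}$.

Omitting two coordinates changes $\langle Y_u,y\rangle$ by at most 2. So, as in Lemma 6(c), some $t\asymp n^{3/2}b$ selects $\Omega(Cb^{-2}\log n)$ users, all with $\beta_u=\Omega(b)$. For large $C$, this $M_t$ exceeds $C_1\sqrt{\log n}$. Every pair is therefore ordered correctly. ◀

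## 5 From Gaussians to Permutations

In this section we reduce a Gaussian problem to reconstruction, and deduce the unconditional lower bound. We assume that $\theta_1<1$, so that $\theta_u=n\beta_u$ for all $u$. The hypotheses of both lower bounds imply this.

For $v\in\{\pm1\}^n$, build $\sigma_v$ by taking the elements $1,\dots,n$ in turn, placing $i$ last if $v_i=1$ and first if $v_i=-1$. For a permutation $\pi$, let

$$q_i(\pi)=|\{j<i:\pi(j)<\pi(i)\}|,\qquad d_i(\pi)=q_i(\pi)-\frac{i-1}2.$$

The map $\pi\mapsto(q_1,\dots,q_n)$ is a bijection onto $\prod_i\{0,\dots,i-1\}$, and it does not depend on $v$. The number of $j<i$ such that $\pi$ and $\sigma_v$ disagree on $\{i,j\}$ is $\frac{i-1}2-v_id_i(\pi)$. Thus

$$\kappa(\pi,\sigma_v)=\frac12\binom n2-\langle v,d(\pi)\rangle.\tag{4}$$

Under $\mathcal M(\sigma_v,\beta)$, the $q_i$ are therefore independent, with $\Pr[q_i=q]\propto e^{\beta v_iq}$.

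Let $R=\lceil n^2\log^2n\rceil$ and $\alpha(\beta)=\Phi^{-1}(1/(1+e^{-\beta}))$, where $\Phi$ is the standard normal distribution function. For $\beta\in[0,1]$ we have $1/(1+e^{-\beta})\le\frac12+\frac\beta4\le\Phi(\beta)$, so $0\le\alpha(\beta)\le\beta$.

▶ **Lemma 11.** *There is a polynomial-time map, independent of $\beta$ and $v$, that takes $N(\sqrt R\,\alpha(\beta)v,I_n)$ to a distribution within total variation distance $n^{-\omega(1)}$ of $\mathcal M(\sigma_v,\beta)$.*

**Proof.** Let $x_i$ be the $i$th input coordinate. Draw standard normals $g_1,\dots,g_R$, with average $\bar g$. The numbers $x_i/\sqrt R+g_r-\bar g$ are independent $N(\alpha(\beta)v_i,1)$ variables. Their signs are thus independent, and positive with probability $1/(1+e^{-\beta v_i})$.

Use these signs as the steps of a walk on $\{0,\dots,i-1\}$ that starts at 0 and ignores steps leaving the interval. Let $q_i$ be its endpoint. By detailed balance, the stationary distribution is proportional to $e^{\beta v_iq}$.

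Two walks driven by the same signs have merged after any stretch of signs whose sum has absolute value at least $n$. Each stretch of $n^2$ signs has this property with probability $\Omega(1)$, by comparison with fair signs. So the walk meets a stationary copy except with probability $e^{-\Omega(\log^2n)}$. Output the permutation with code $(q_1,\dots,q_n)$. ◀

Let $\gamma_u^*=\sqrt R\,\alpha(\beta_u)$, so that $0\le\gamma_u^*\le2\theta_u\log n$. The *Gaussian problem* has input

$$X=\gamma v^T+G\in\mathbb R^{m\times n}.\tag{5}$$

Here $v$ is uniform in $\{\pm1\}^n$, $\gamma$ is a random rearrangement of $\gamma^*$ with any distribution, and $G$ has independent standard normal entries. The three are independent.

▶ **Corollary 12.** *Suppose an algorithm beats guessing with probability $p$. Then, with polynomial overhead, one can compute from $X$ a vector $\hat v\in[-1,1]^n$ such that $\langle\hat v,v\rangle\ge cn$ with probability at least $p-o(1)$.*

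**Proof.** Apply Lemma 11 to each row. Relabel the users and elements uniformly at random, run the algorithm, and undo the relabeling to obtain $\hat\sigma$. Take $\hat v=2d(\hat\sigma)/n$ and use (4). ◀

We now choose the distribution of $\gamma$. It must hide the weaker users, and it must consist of small independent pieces so that posteriors can be computed.

▶ **Lemma 13.** *Let $0\le j\le m$, and put $S=S_j$, $\theta=\theta_{j+1}$, and $m'=\max(1,m-j)$. There is a random rearrangement $\gamma$ in which some coordinates are fixed and the others form $M$ independent cells $\gamma_C$, each uniform on an explicit list of at most $m^2$ vectors, such that*

$$\|E[\gamma]\|^2=\tilde O(S),\qquad\|\gamma_C\|^2=\tilde O(\theta^2),\qquad M\theta^2\le2\theta\sqrt{m'S},\qquad\|\mathrm{Cov}(\gamma_C)\|=\tilde O(M\theta^2/m').$$

**Proof.** Fix the first $j$ coordinates. If $\theta=0$, fix all of them and take $M=0$. Otherwise let $T=\sum_{u>j}\theta_u$ and $Q=\sum_{u>j}\theta_u^2$. The last $m'$ users have average at most the overall average, so $T^2/m'\le S_0\le S$.

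Let $M=\lceil Q/\theta^2\rceil\le m'$. Then $M\theta^2\le2Q\le2\theta T$, which proves the third bound. Let $p$ be the power of two with $pM\le m'<2pM$. Deal the users $j+1,\dots,j+pM$ cyclically into $M$ cells of size $p$, and fix the remaining users. There are fewer than $m'/2$ remaining users, each with $\theta_u\le2T/m'$. So the fixed coordinates together contribute $\tilde O(S)$ to $\|E[\gamma]\|^2$.

Since the users are dealt in decreasing order, each cell satisfies

$$\sum_{u\in C}\theta_u^2\le\theta^2+\frac QM\le2\theta^2,\qquad\sum_{u\in C}\theta_u\le\theta+\frac TM\le\frac{3T}M.$$

Identify each cell with the field of order $p$, and rearrange its entries of $\gamma^*$ by an independent uniform affine bijection. The first inequality gives the bound on $\|\gamma_C\|$. The mean is constant on each cell, so by the second inequality the cells contribute $\tilde O(T^2/(pM))=\tilde O(S)$ to $\|E[\gamma]\|^2$.

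If $p=1$, the covariance vanishes. Otherwise the affine group is 2-transitive, so the covariance is a multiple of the projection onto the vectors that sum to zero. Its trace is at most $\|\gamma_C\|^2$, so its norm is at most $\|\gamma_C\|^2/(p-1)=\tilde O(M\theta^2/m')$. ◀

▶ **Theorem 14** (Impossibility). *If $\Lambda(n^{-\delta})\le n^{-\delta}$, then every algorithm, whatever its running time, beats guessing with probability $o(1)$.*

**Proof.** Apply Lemma 13 with $j$ the number of users with $n\theta_u^2\ge n^{-\delta}$. Then $n\|\gamma_C\|^2\le1$ for every cell. Given $v$, the Kullback–Leibler divergence of the rows in a cell from pure noise is at most

$$\log(1+\chi^2)=\log E\big[e^{n\langle\gamma_C,\gamma'_C\rangle}\big]\le2n\|E[\gamma_C]\|^2.$$

Here $\gamma'$ is an independent copy of $\gamma$, and we used $e^x\le1+2x$ on $[0,1]$. A fixed row contributes $n\gamma_u^2/2$. So the total divergence is at most $2n\|E[\gamma]\|^2=o(n)$.

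If $X$ were pure noise, any estimate would satisfy $\langle\hat v,v\rangle\ge cn$ with probability at most $e^{-c^2n/2}$. By the data processing inequality, the probability under (5) is at most $(o(n)+\log2)/(c^2n/2)=o(1)$. Now apply Corollary 12. ◀

## 6 Hardness of Reconstruction

In this section we assume $\Gamma\le n^{-\delta}$, and take $\gamma$ from Lemma 13 for an index $j\ge1$ attaining the minimum in (1). Since $\theta^2\le\theta_1^2\le S$, we have

$$S\le n^{-\delta},\qquad\theta^2\le\theta\sqrt S\le n^{-(1+\delta)/2}.\tag{6}$$

We will use the biclique to produce a product of two centered vectors. The rest of $\gamma v^T$ will come from noisy hints about $\gamma$ and $v$ that the reduction generates itself. Each hint shifts the conditional means and so calls for another hint. We show that these corrections die out.

Let $D=\lceil3/\delta\rceil$. Put $\bar\gamma_{-1}=0$, $\bar\gamma_0=E[\gamma]$, and $\bar v_0=0$. The *hint experiment* draws $\gamma$ and $v$. Then, for $t=1,\dots,D$, it reveals in turn

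$$V_t=(\bar\gamma_{t-1}-\bar\gamma_{t-2})\,v^T+G_t,\qquad W_t=\gamma\,(\bar v_t-\bar v_{t-1})^T+G'_t.$$

The matrices $G_t,G_t'$ have fresh independent $N(0,\frac1{4D})$ entries. The vector $\bar v_t$ is the posterior mean of $v$ after $V_t$ is revealed, and $\bar\gamma_t$ is the posterior mean of $\gamma$ after $W_t$ is revealed.

Given the earlier hints, each column of $V_t$ involves one sign $v_i$, and each row of $W_t$ involves at most one cell. The posterior therefore remains a product over signs and cells, and can be computed in polynomial time. The hints telescope:

$$\sum_{t=1}^D(V_t+W_t)=\bar\gamma_{D-1}v^T+\gamma\bar v_D^T+G',\tag{7}$$

where $G'$ has independent $N(0,\frac12)$ entries and is independent of $(\gamma,v)$.

▶ **Lemma 15.** *W.o.p., $\|\bar\gamma_D-\bar\gamma_{D-1}\|\le1/n$, and the final posterior of every sign and every cell is pointwise within a factor $1+o(1)$ of its prior.*

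**Proof.** Consider a variable $\omega$ with polynomially many values. Suppose we observe a vector $F(\omega)$ in Gaussian noise of constant variance, where $\|F\|\le H\le1/\log n$ always. Up to a common additive term, w.o.p. every value has log-likelihood $O(H^2+H\log n)$ in absolute value. So the observation multiplies each probability by $1\pm O(H\log n)$.

Let $a_t=\|\bar\gamma_t-\bar\gamma_{t-1}\|$, so that $a_0=\tilde O(\sqrt S)$. We show by induction that $a_t\le n^{-\delta/3}a_{t-1}$.

For a sign observed through $V_t$, we can take $H=a_{t-1}$. Hence $\|\bar v_t-\bar v_{t-1}\|=\tilde O(\sqrt n\,a_{t-1})$. For a cell observed through $W_t$, we can then take

$$H=\|\gamma_C\|\,\|\bar v_t-\bar v_{t-1}\|=\tilde O(\theta\sqrt n\,a_{t-1}).$$

Since $a_{t-1}\le a_0$, both values of $H$ are $\tilde O(n^{-\delta/2})$ by (6).

Because $\gamma$ is nonnegative, each coordinate of its posterior mean is multiplied by $1\pm\tilde O(\theta\sqrt n\,a_{t-1})$. Also $\|\bar\gamma_{t-1}\|\le2a_0$ by induction. Therefore

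$$a_t=\tilde O(\theta\sqrt{nS})\,a_{t-1}\le n^{-\delta/3}a_{t-1}.$$

This gives $a_D\le1/n$. The second claim follows because there are constantly many rounds. ◀

▶ **Theorem 16** (Hardness). *Assume Conjecture 1. If $\Gamma\le n^{-\delta}$, then every polynomial-time algorithm beats guessing with probability $o(1)$, even when given the sorted list of parameters.*

**Proof.** Let $\eta=\delta/10$ and

$$k_1=\lceil\sqrt{m'}\,n^\eta\rceil,\quad L_1=\lceil\sqrt{m'}\,n^{2\eta}\rceil,\quad k_2=\lceil\sqrt n\rceil,\quad L_2=\lceil n^{1/2+\eta}\rceil.$$

Take a biclique instance with $2k_1$ row parts of size $L_1$ and $k_2$ column parts of size $L_2$. Conjecture 1 covers these sizes. We use the first $k_1$ row parts to build an instance of (5), and the others to check the answer.

*Gaussian entries.* Let $h=1/\log n$, and let $\varphi_a$ be the density of $N(a,1)$. Replace each 1 by a draw from $\varphi_h$, and each 0 by a draw from the density proportional to $\max(2\varphi_0-\varphi_h,0)$. The function $2\varphi_0-\varphi_h$ is negative only beyond $(\log2)/h$, so a fair bit becomes a standard normal up to error $e^{-\Omega(\log^2n)}$.

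We may thus assume that the block $Z_{ab}$ in row part $a$ and column part $b$ is standard Gaussian noise. In the planted case, $h$ is added to its entry $(r_a,s_b)$, where $r_a$ and $s_b$ are the planted positions.

*Codebooks.* Run the hint experiment, keep the hints and the final posterior $\nu$, and discard the values of $\gamma$ and $v$ that were drawn. Write $\bar\gamma=\bar\gamma_D$ and $\bar v=\bar v_D$. Split the cells as evenly as possible into $k_1$ groups, and the $n$ elements into $k_2$ groups.

For group $a$ of cells, draw $L_1$ independent samples of its coordinates of $\gamma$ from $\nu$. Subtract their mean under $\nu$, and let the results be the columns of $P_a$. For group $b$ of elements, form $Q_b$ in the same way from $L_2$ samples of its coordinates of $v$.

By Lemma 13 and (6), each column of $P_a$ has squared norm $\tilde O(\theta^2+M\theta^2/k_1)=\tilde O(n^{-(1+\delta)/2})$. Its covariance is block diagonal over the cells. By Lemma 15, this covariance is at most twice the prior covariance, so it has norm $\tilde O(n^{-(1+\delta)/2}/\sqrt{m'})$. Each column of $Q_b$ has squared norm $O(\sqrt n)$ and covariance of norm at most 1. By Theorem 3, w.o.p.

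$$\|P_a\|^2=\tilde O(n^{2\eta-(1+\delta)/2}),\qquad\|Q_b\|^2=\tilde O(n^{1/2+\eta}).\tag{8}$$

In particular $\|P_a\|\|Q_b\|\le h/2$. If this inequality fails for some $a,b$, answer "null".

*The instance.* Form an $m\times n$ matrix $X'$ whose block $(a,b)$ is $h^{-1}P_aZ_{ab}Q_b^T$, and whose rows at the fixed coordinates are zero. Given the codebooks, its noise is Gaussian with a known covariance of norm at most $\frac14$. Add independent Gaussian noise to $X'$ to make this covariance exactly $\frac12I$. Then set

$$X=X'+\sum_{t=1}^D(V_t+W_t)-\bar\gamma\bar v^T.$$

In the planted case, *define* $\gamma$ by the fixed coordinates and the $r_a$th sample in each group $a$. Define $v$ by the $s_b$th sample in each group $b$. Then

$$X'=(\gamma-\bar\gamma)(v-\bar v)^T+G'',$$

where $G''$ has independent $N(0,\frac12)$ entries, conditionally on the hints, the codebooks, and the planted positions. For the analysis we also define $X'$ by this formula on the negligible event that we stopped.

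Given the hints, the pair $(\gamma,v)$ just defined has distribution $\nu$. So this pair and the hints have the same joint distribution as in the hint experiment, and (7) holds for them. Substituting,

$$X=\gamma v^T+G'+G''-(\bar\gamma_D-\bar\gamma_{D-1})v^T.$$

By Lemma 15, the last term has Frobenius norm at most $n^{-1/2}$ w.o.p. Conditioning on everything except $G''$ shows that removing it costs $o(1)$ in total variation. Hence $(X,v)$ is within $o(1)$ of the Gaussian problem (5).

*The test.* Suppose a polynomial-time algorithm beats guessing with probability $p$. Apply Corollary 12 to $X$ to obtain $\hat v\in[-1,1]^n$. By Lemma 15, all coordinates of $\bar v$ are $o(1)$. So in the planted case, $\langle\hat v,v-\bar v\rangle\ge cn/2$ with probability at least $p-o(1)$.

Sum the $k_1L_1$ unused rows and divide by $\sqrt{k_1L_1}$. In column part $b$ this gives a vector $\zeta_b$ of standard Gaussian noise, and the noise is independent of everything used so far. In the planted case, $h'=h\sqrt{k_1/L_1}$ is added to coordinate $s_b$. Let $\hat v_b$ be the restriction of $\hat v$ to group $b$, and compute

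$$J=\sum_b\langle\hat v_b,Q_b\zeta_b\rangle.$$

Conditionally on everything except this noise, $J$ is Gaussian. By (8), its variance is $\sum_b\|Q_b^T\hat v_b\|^2=\tilde O(n^{3/2+\eta})$, so its standard deviation is $\tilde O(n^{0.8})$. Its mean is zero in the null case. In the planted case its mean is $h'\langle\hat v,v-\bar v\rangle$, which is $\Omega(n^{0.95}/\log n)$ with probability at least $p-o(1)$.

Answering "planted" when $J>n^{0.9}$ therefore has advantage at least $p-o(1)$. By Conjecture 1, $p=o(1)$. ◀

We close with the simplest populations. Let $s$ users have parameter $b$ and the others parameter 0, where $n^{(\delta-3)/2}\le b\le1/n$ and $sb^2\ge C\log n$. By Theorem 10, $\sigma$ can be recovered exactly, however large the polynomial $m$ is. The minimum in (1) occurs at $j=1$ or $j=s$, so

$$\Gamma\asymp\min\Big(n^5b^4\big(1+\tfrac{s^2}m\big),\;sn^2b^2\Big),$$

and the second term exceeds $n^2$. Up to $n^{o(1)}$ factors, exact reconstruction thus takes polynomial time if $b$ exceeds $n^{-5/4}$ or if $m$ is below $n^5(sb^2)^2$. If both conditions fail by a polynomial factor, then under Conjecture 1 no polynomial-time algorithm beats guessing.
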